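\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\one}{\mathbf 1}

\title{The Exceptional Set of Cyclic Steepest Descent for Quadratics with
Three or More Distinct Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider cyclic steepest descent with cycle length $m$ on a strictly convex
quadratic in $n$ variables whose Hessian has $d<2m$ distinct eigenvalues.
The method is known to converge doubly exponentially outside a null set, and
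for $d=2$ the exceptions form a quadric cone. We describe the exceptional
set in the rest of this range, $3\le d<2m$, for every spectrum and arbitrary
multiplicities. It contains a dense $G_\delta$ set: from a generic initial
point in the sense of Baire, the root-convergence factor is no better than
the worst-case factor of ordinary steepest descent. Its Hausdorff dimension
is strictly greater than $n-1$ and at most $n-\gamma$, where $\gamma>0$ is
explicit and depends only on $d$ and $m$. We also prove a sharp lower bound
on the upper order of convergence of every $R$-superlinear orbit. The proofs
compare the inverse branches of the cycle map with nonnegative matrices and
construct orbits that alternate between two zigzag regimes.
\end{abstract}

\section{Introduction}

Applied to the quadratic
\[
 f(x)=\tfrac12(x-x_*)^{\trans}A(x-x_*),\qquad x\in\R^n,\quad A=A^{\trans}\succ0,
\]
cyclic steepest descent (CSD) performs an exact line search and then holds
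the resulting stepsize for $m\ge2$ consecutive updates. Our subject is the
set $\mathcal E$ of initial points from which the convergence is not
$R$-superlinear. Its geometry changes as soon as the number $d$ of distinct
eigenvalues of $A$ exceeds two.

The method is one of the gradient methods with retards
of~\cite{friedlander}. From a simplified logarithmic model, Dai and
Fletcher~\cite{daifletcher} predicted superlinear convergence for $d<2m$.
Shen, Li, and Dai~\cite{shen} analyzed the actual iteration in two variables.
Gu~\cite[Theorem~2.1]{gu} then proved doubly exponential convergence from
almost every initial point whenever $d<2m$. For $d=2$, Li and
Wang~\cite[Theorem~3.1]{liwang} classified all initial points. In that case
$\mathcal E$ is the cone on which the two spectral components of the gradient
have the same positive norm, so it is nowhere dense and has dimension $n-1$.
For $d\ge3$ the results we know of are Gu's theorem that $\mathcal E$ is null
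and explicit exceptional orbits, namely balanced zigzags and periodic
examples~\cite{cbb,liwangcounter}.

Theorem~\ref{thm:main} takes up the question of Li and Wang for all
$3\le d<2m$. It shows that $\mathcal E$ is residual, that is, contains a
dense $G_\delta$ set, and that
\[
 n-1<\dimH\mathcal E<n .
\]
The upper bound strengthens the null-set conclusion of~\cite{gu}. The other
two facts show that $d=2$ is the only case with exceptions in which they can
be covered by countably many hypersurfaces. The behavior also differs from
that of the Barzilai--Borwein method in three variables. For that method,
with unequally spaced eigenvalues, the superlinear initial points with three
nonzero components form an open set~\cite{gubb}.

Several ingredients are borrowed. The passage to spectral weights is
Akaike's~\cite{akaike}. The volume formula and the thin-band argument in
Lemmas~\ref{lem:volume} and~\ref{lem:resonance}, and their use to bound the
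volume of the slow initial points, are Gu's~\cite[Sections~5--7]{gu}. The
matrices $B_{ab}$ below are the inverse branches of the simplified model
of~\cite{daifletcher}. The lower bound on the dimension uses an invariant
family of arcs, as in the blenders of Bonatti and D\'iaz~\cite{bonatti}.

Section~\ref{sec:method} sets up the cycle map and its inverse branches.
Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:order} determines the least upper order that a superlinear
orbit can have.

\section{Cyclic Steepest Descent and Spectral Weights}
\label{sec:method}

Let $0<\lambda_1<\dots<\lambda_d$, $d\ge2$, be the distinct eigenvalues of
$A$, with spectral projectors $P_i$. Put
\[
 \nu=2m-1,\qquad \rho=\frac{\lambda_d-\lambda_1}{\lambda_d+\lambda_1}.
\]
With $e_k=x_k-x_*$ and $g_k=Ae_k$, the iteration is
\[
 g_{k+1}=(I-A/\mu_\ell)g_k\quad(m\ell\le k<m\ell+m),\qquad
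 \mu_\ell=\frac{g_{m\ell}^{\trans}Ag_{m\ell}}{g_{m\ell}^{\trans}g_{m\ell}} .
\]
After termination we set $e_k=0$. The update matrices are uniformly bounded,
so each $e_k$ depends continuously on $x_0$. Define
\[
 \mathcal E_\theta=\{x_0:\limsup_k\norm{e_k}^{1/k}>\theta\},\qquad
 \mathcal E=\mathcal E_0 .
\]
Convergence is \emph{doubly exponential} if
$\norm{e_k}\le\exp(-e^{\varepsilon k})$ for some $\varepsilon>0$ and all large
$k$. Let $\mathcal F\supset\mathcal E$ be the set of initial points for which
it is not. The letter $C$ and the $O$-symbols denote constants that depend on
$A$, $m$, and any quantities declared fixed. Inequalities between vectors are
entrywise.

One cycle transforms the weights $p_i=\norm{P_ig}^2/\norm g^2$ by
\[
 T(p)_i=\frac{p_i(\lambda_i-\mu)^{2m}}{M},\qquad
 \mu=\sum_j\lambda_jp_j,\qquad M=\sum_jp_j(\lambda_j-\mu)^{2m},
\]
and multiplies $\norm g^2$ by $M/\mu^{2m}$. An index of largest weight is a
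\emph{leader}. The \emph{gap} $L(p)\ge0$ is the logarithm of the ratio of the
two largest weights. If $a$ is a leader, then $|\lambda_a-\mu|\le Ce^{-L}$.
Moreover, one of the two largest weights belongs to an eigenvalue at distance
at least $\delta:=\frac12\min_i(\lambda_{i+1}-\lambda_i)$ from $\mu$. Hence
$M\asymp e^{-L}$, and along a nonterminating orbit with initial weights $p$,
\begin{equation}\label{eq:gap}
 \log\frac{\norm{g_{m\ell}}^2}{\norm{g_{m(\ell+1)}}^2}=L_\ell+O(1),
 \qquad L_\ell:=L(T^\ell p).
\end{equation}
We write $S_N=L_0+\dots+L_{N-1}$.

Let $\Delta$ be the open simplex. Off finitely many proper affine subspaces,
$x_0\mapsto p$ is a smooth submersion onto $\Delta$. Taking preimages under
it preserves density and Hausdorff codimension, so we may work in $\Delta$.
Orbits starting in $\Delta$ never terminate, because $p_1$ and $p_d$ stay
positive. In homogeneous coordinates $T$ is the polynomial map
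$w_i\mapsto w_i(\sum_j(\lambda_i-\lambda_j)w_j)^{2m}$. Thus $T^N$ is given by
polynomials of degree $(2m+1)^N$.

We identify $\Delta$ with $\R^d/\R\one$ through $y_i=-\log p_i$, and put
$|y|=\max y-\min y$. On the cone $\mathcal C_b$ where $b$ is a leader we use
the coordinates $z_i=y_i-y_b\ge0$, $i\ne b$, so that $L=\min_iz_i$. Lebesgue
measure in the variables $y_i-y_b$ does not depend on $b$ and is denoted by
$\vol$.

\begin{lemma}[Volume formula {\cite[Lemma~5.1]{gu}}]\label{lem:volume}
For each $j<d$, the map $T$ is a diffeomorphism from
$\{p\in\Delta:\lambda_j<\mu<\lambda_{j+1}\}$ onto $\Delta$, with Jacobian
$-\nu$. In particular $\vol(T^{-N}X)=((d-1)/\nu)^N\vol(X)$ for measurable
$X\subset\Delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
The preimages of $q$ are the points $p_i\propto q_i(\lambda_i-\mu)^{-2m}$ with
\begin{equation}\label{eq:root}
 \sum_iq_i(\lambda_i-\mu)^{-\nu}=0 .
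\end{equation}
Between consecutive eigenvalues the left side has positive derivative and
runs from $-\infty$ to $\infty$. In the variables $y$ the derivative of $T$
is $I-2m\,uv^{\trans}$, where $u_i=1/(\lambda_i-\mu)$ and
$v_i=p_i(\lambda_i-\mu)$. It fixes $\one$, and $v^{\trans}u=1$.
\end{proof}

Let $\Delta_\infty$ consist of the points whose orbit stays in $\Delta$. Its
complement lies in countably many algebraic hypersurfaces. For $r\ge1$, call
$p$ \emph{$r$-regular} if $|\mu-\lambda_i|\ge e^{-r}(1-p_i)$ for all $i$. For
$a\ne b$ define a linear map $B_{ab}:\mathcal C_b\to\mathcal C_a$ by
\[
 (B_{ab}z)_i=z_i+z_a/\nu\quad(i\ne a),\qquad z_b:=0 .
\]
Its transpose sends a vector $\xi=(\xi_i)_{i\ne a}\ge0$ to the vector
$\xi'=(\xi'_i)_{i\ne b}$ with
\begin{equation}\label{eq:dual}
 \xi'_a=|\xi|_1/\nu,\qquad \xi'_i=\xi_i\quad(i\ne a,b).
\end{equation}
If $d<2m$, then $\max\xi'\le\max\xi$, and $B_{ab}$ has $\ell^1$ operator norm
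at most one.

\begin{lemma}[Inverse branches]\label{lem:inverse}
There is a constant $Z_0$ such that the following holds for every
$q\in\mathcal C_b$, with coordinates $z$.
\begin{enumerate}
\item If $L(q)\ge Z_0$, then $q$ has one preimage $\varphi_a(z)$ in each
$\mathcal C_a$, $a\ne b$, and
\[
 \varphi_a(z)=B_{ab}z+c_{ab}+O(e^{-L(q)/\nu}).
\]
The vector $c_{ab}$ is constant, and the first derivatives of the remainder
obey the same bound.
\item For arbitrary $q$, the preimages can be labelled $p^a$, $a\ne b$, so
that $p^a$ is within distance $Cr$ of $B_{ab}z$ whenever it is $r$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
For the first part put $s=e^{-z_a/\nu}$, $t_i=e^{-z_i}$, and
$\mu=\lambda_a+sh$. Equation~\eqref{eq:root} becomes
\[
 h^{-\nu}=(\lambda_b-\lambda_a-sh)^{-\nu}
 +\sum_{i\ne a,b}t_i(\lambda_i-\lambda_a-sh)^{-\nu}.
\]
Near $(s,t)=0$ it has a smooth solution $h(s,t)$ with
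$h(0)=\lambda_b-\lambda_a$. The corresponding preimage satisfies
$\log(p_a/p_i)=z_i+z_a/\nu+2m\log|(\lambda_i-\mu)/h|$, which is the stated
expansion. For large $Z_0$ these $d-1$ preimages have different leaders, so
there are no others.

For the second part let
$f_a(\varepsilon)=\sum_{i\ne a}q_i(\lambda_i-\lambda_a-\varepsilon)^{-\nu}$ for
$|\varepsilon|\le\delta$. Then $|f_a|\le C$. For $a\ne b$ also
$f_a'\asymp1$, since $q_b\ge1/d$. The number $\mu=\lambda_a+\varepsilon$
solves~\eqref{eq:root} exactly when
\begin{equation}\label{eq:near}
 w_a:=q_a\varepsilon^{-2m}=f_a(\varepsilon)/\varepsilon .
\end{equation}
The preimage then has unnormalized weights $w_a$ and $w_i\asymp q_i$, $i\ne a$.

Call $a$ \emph{deep} if $z_a\ge Z_0$. For deep $a$, choose a sign of
$\varepsilon$ with $\varepsilon f_a(0)\ge0$. On that side
$f_a(\varepsilon)/\varepsilon\ge1/C$, so \eqref{eq:near} has a root with
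$|\varepsilon|\le(Cq_a)^{1/(2m)}<\delta$. Label this preimage $p^a$. Distinct
deep indices give distinct preimages. Here $w_a\ge1/C$ and
$w_a|\varepsilon|\le C$, while $r$-regularity gives
$w_a|\varepsilon|\ge e^{-r}/C$. Therefore
\[
 \log w_a=-z_a-2m\log|\varepsilon|+O(1)=-z_a+2m\log w_a+O(r).
\]
Thus $\log w_a=z_a/\nu+O(r)$, as required.

Label the remaining preimages arbitrarily by the remaining indices $a\ne b$.
For these indices $B_{ab}z$ is within $O(1)$ of $q$. So it suffices to show
that such a preimage, if $r$-regular, has $|\mu-\lambda_i|\ge e^{-r}/C$ for
all $i$. Suppose $\mu=\lambda_i+\varepsilon$ with $|\varepsilon|<\delta$. If
$i$ is not deep, then $q_i|\varepsilon|^{-\nu}\le C$ gives
$|\varepsilon|\ge1/C$. If $i$ is deep, then $\varepsilon$ is on the side not
chosen above, because each spectral interval contains only one root. Hence
$w_i=f_i(\varepsilon)/\varepsilon\le C$ and $1-p_i\ge1/C$, and regularity gives
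the bound.
\end{proof}

\begin{lemma}[Irregular cycles]\label{lem:resonance}
Let $d<2m$ and fix a compact set $K\subset\Delta$. Let $I_N$ be the set of
$p\in K$ such that $T^\ell p$ is not $N^2$-regular for some $\ell<N$. For
large $N$,
\[
 \vol(I_N)\le C^Ne^{-N^2},\qquad
 |y(T^Np)|\le2mS_N+CN^3\quad(p\in K\setminus I_N).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:resonance}]
At an $r$-regular point, $e^{-r-L}/C\le|\mu-\lambda_i|\le C$ for all $i$. Hence
\[
 |y(Tp)|\le|y(p)|+2m(L(p)+r)+C ,
\]
and summing proves the second bound. Since $L\le|y|$, it also follows that
the first irregular iterate of a point of $I_N$ has $|y|\le C^N$.

If $p$ is not $r$-regular, there is an index $a$ with
$|\sum_{i\ne a}p_i(\lambda_i-\lambda_a)|<de^{-r}p_b$, where $p_b$ is the
largest weight other than $p_a$. Fix all ratios $p_i/p_a$ with $i\ne b$. The
inequality becomes $|\lambda_b-\lambda_a+\Gamma p_a/p_b|<de^{-r}$ for a fixed
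number $\Gamma$. For large $r$ this confines $y_b-y_a$ to an interval of
length $Ce^{-r}$, uniformly in $\Gamma$. Fubini's theorem and
Lemma~\ref{lem:volume} give the first bound.
\end{proof}

\section{Category and Dimension of the Exceptional Set}
\label{sec:main}

\begin{theorem}[Structure of the exceptional set]\label{thm:main}
Let $A$ have $d$ distinct eigenvalues, of arbitrary multiplicities, where
$3\le d<2m$.
\begin{enumerate}
\item The initial points for which $\mu_\ell\to(\lambda_1+\lambda_d)/2$ and
$\norm{e_{k+1}}/\norm{e_k}\to\rho$ are dense in $\R^n$. On a dense $G_\delta$
set of initial points,
\begin{equation}\label{eq:generic}
 \liminf_k\norm{e_k}^{1/k}=0,\qquad \limsup_k\norm{e_k}^{1/k}\ge\rho .
\end{equation}
\item We have
\[
 n-1<\dimH\mathcal E\le\dimH\mathcal F\le n-\gamma,\qquad
 \gamma:=\frac{\log\bigl((2m-1)/(d-1)\bigr)}{\log\bigl((4m^2-1)/(d-1)\bigr)}>0 .
\]
\item For $0<\theta<\rho$,
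\[
 n-1\le\dimH\mathcal E_\theta\le
 n-\frac{\log\bigl((2m-1)/(d-1)\bigr)}
 {\log\bigl((1+2md)(\lambda_d-\lambda_1)/(\theta\lambda_1)\bigr)} .
\]
In particular, $\dimH\mathcal E_\theta\to n-1$ as $m\to\infty$ for fixed $A$
and $\theta$.
\end{enumerate}
The inequality $\dimH\mathcal E>n-1$ holds for all $d\ge3$ and $m\ge2$,
without the condition $d<2m$.
\end{theorem}

\subsection{Density of Zigzagging Orbits}

Gu's theorem controls the sums $S_N$. For the first assertion we need to
control the individual gaps.

\begin{lemma}[Growth of the gap]\label{lem:growth}
If $d<2m$, then almost every $p\in\Delta$ has $L_N>N^2$ for all large $N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For a function $W$ on $\Delta$ put
$\mathcal PW(z)=\nu^{-1}\sum_{a\ne b}W(B_{ab}z)$ on $\mathcal C_b$. In the
variables $y$, the map $B_{ab}$ is the restriction of the continuous map
$\beta_a$ that replaces $y_a$ by $\min y-(y_a-\min y)/\nu$. Since $\beta_b$ is
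the identity on $\mathcal C_b$, we have
$\mathcal PW=\nu^{-1}(\sum_{a=1}^dW\circ\beta_a-W)$. So $\mathcal P$ is well
defined and preserves continuity.

Fix a compact set $K$, let $N$ be large, and put
$W_\ell=\mathcal P^\ell\exp(-N^{-3}|z|_1)$. By~\eqref{eq:dual}, on each cone
$W_\ell$ is a positive combination of terms $e^{-\xi\cdot z}$ with
$0<\xi_i\le N^{-3}$. Thus $\log W_\ell$ has Lipschitz constant $CN^{-3}$ on
all of $\Delta$. By Lemma~\ref{lem:inverse}(2),
\[
 \nu^{-1}\sum_{\substack{Tp=q\\ p\ N^2\text{-regular}}}W_\ell(p)
 \le e^{C/N}W_{\ell+1}(q).
\]
By Lemma~\ref{lem:volume} and induction, the image under $T^N$ of the volume
measure on $K\setminus I_N$ therefore has density at most $CW_N$.

The integral of $W_N$ can be computed term by term, as in the memoryless
property of exponential random variables. A term $e^{-\xi\cdot z}$ on
$\mathcal C_a$ has mass $\prod_i\xi_i^{-1}$. For each $b\ne a$, the operator
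$\mathcal P$ turns it into a term $\nu^{-1}e^{-\xi'\cdot z}$ on $\mathcal C_b$,
which carries the fraction $\xi_b/|\xi|_1$ of that mass. By the
Cauchy--Schwarz inequality,
\[
 \sum_{b\ne a}\frac{\xi_b}{|\xi|_1}|\xi'|_1
 =\Bigl(1+\frac1\nu\Bigr)|\xi|_1-\frac{\sum_b\xi_b^2}{|\xi|_1}
 \le\vartheta|\xi|_1,\qquad
 \vartheta:=1+\frac1\nu-\frac1{d-1}<1 .
\]
The fraction of the mass of a term that lies in $\{L\le t\}$ is
$1-e^{-t|\xi|_1}\le t|\xi|_1$, and $W_0$ has mass at most $dN^{3d}$.
Consequently
\[
 \vol\{p\in K:L_N\le N^2\}\le\vol(I_N)+CN^{3d+2}\vartheta^N .
\]
The right side is summable, and the Borel--Cantelli lemma applies.
\end{proof}

Let $\mathcal Z$ be the set of weight vectors whose orbit converges to
$p^*=(\frac12,0,\dots,0,\frac12)$. Preimages of points of $\mathcal Z$ belong
to $\mathcal Z$. Along these orbits $\mu_\ell\to(\lambda_1+\lambda_d)/2$, the
two extreme multipliers tend to $\pm\rho$, and the other components become
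negligible. Hence $\norm{e_{k+1}}/\norm{e_k}\to\rho$.

\begin{lemma}[Zigzagging points along a ray]\label{lem:ray}
Let $d\ge3$. Then $\dimH(\mathcal Z\cap\Delta)\ge d-2$. Define
$u=(u_i)_{i\ne2}$ by $u_1=u_d=1$ and $u_i=2$ otherwise. For every large $D$,
the set $\mathcal Z$ contains a point of $\mathcal C_2$ with $z=Du+O(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
Put $\sigma=\log(p_1/p_d)$ and $\omega=\sum_{1<i<d}p_i$. The map $T$ is smooth
near $p^*$, and it multiplies $\sigma$ by $-\nu$ when $\omega=0$. At $p^*$ we
have $(\lambda_i-\mu)^{2m}<M$ for $1<i<d$. So on a small box
$|\sigma|\le\sigma_0$, $\omega\le\omega_0$, the map $T$ contracts $\omega$
uniformly and sends $\sigma$ to $-\nu\sigma+O(\omega)$. Choose $\omega_0$ so
small that the error term is below $\sigma_0$. Every path that crosses the
box from $\sigma=-\sigma_0$ to $\sigma=\sigma_0$ then has a subpath whose image
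crosses it again. By compactness the path contains a point that never leaves
the box. Along its orbit $\omega\to0$ and
$\nu\limsup|\sigma|\le\limsup|\sigma|$, so the point lies in $\mathcal Z$.
Taking paths with $p_2,\dots,p_{d-1}$ constant gives the dimension bound.

Now start from $z=Du$ and add $s\in[-s_0,s_0]$ to $z_d$. Since
$\mu=\lambda_2+O(e^{-D})$, the image under $T$ has $\omega=O(e^{-D})$ and
\[
 \sigma=s+2m\log\frac{\lambda_2-\lambda_1}{\lambda_d-\lambda_2}+o(1).
\]
For fixed large $s_0$ this path crosses the box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $p\in\Delta_\infty$ have $L_k>k^2$ for large $k$. Such points are dense
by Lemma~\ref{lem:growth}, and we show that $p\in\overline{\mathcal Z}$. Let
$a_k$ be the leader of $T^kp$ and $z^k$ its coordinate vector. Put
$B_k=B_{a_ka_{k+1}}$ and $\Pi_{k,N}=B_k\cdots B_{N-1}$. For large $k$,
Lemma~\ref{lem:inverse}(1) gives
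\begin{equation}\label{eq:back}
 z^k=\varphi_{a_k}(z^{k+1})=B_kz^{k+1}+O(1).
\end{equation}

\emph{Step 1: the matrix products.}
If $i\ne a_k,a_{k+1}$, then \eqref{eq:back} yields
$z_i^{k+1}\le z_i^k-L_k+O(1)$. So every index is the leader infinitely often.
Suppose every index occurs among $a_k,\dots,a_{N-1}$. A row of $\Pi_{k,N}$
arises from a unit vector by repeated use of~\eqref{eq:dual}. The largest
entry never increases, and a newly inserted entry is at least $1/\nu$ times
the largest. Every final entry was inserted at some step. Hence
\begin{equation}\label{eq:rows}
 \text{the entries in any one row of $\Pi_{k,N}$ are positive and within a
 factor $\nu$ of each other.}
\end{equation}
Such a matrix maps the positive cone to a set of diameter at most $2\log\nu$
in Hilbert's projective metric. By Birkhoff's theorem~\cite{birkhoff} it
contracts that metric by the factor $\tanh(\frac12\log\nu)<1$. Thus, for
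fixed $k$, the projective diameter of the image of $\Pi_{k,N}$ tends to zero
as $N\to\infty$.

Put $c_0=1/(2d\nu)$. By~\eqref{eq:back}, $B_kz^{k+1}\le(1+C/L_k)z^k$. Since
$\sum1/L_k<\infty$, every sufficiently large $\ell$ satisfies
\begin{equation}\label{eq:dom}
 \Pi_{k,N}z^N\le(1+c_0/4)z^k\qquad(\ell\le k\le N).
\end{equation}

\emph{Step 2: pulling back a zigzagging point.}
Fix a large $\ell$, and let $N\to\infty$ through times with $a_N=2$. Choose
$D$ so that $\Pi_{\ell,N}(Du)$ and $\Pi_{\ell,N}z^N$ have the same first
entry. By~\eqref{eq:rows}, $D\ge c_0|z^N|_1$, and so $Du\ge c_0z^N$. Take
$\zeta^N=Du+O(1)$ in $\mathcal Z$ by Lemma~\ref{lem:ray}, and set
$\zeta^k=\varphi_{a_k}(\zeta^{k+1})$.

We claim that $\zeta^k\ge\frac12c_0z^k$ for $\ell\le k\le N$, so that these
points are defined. This is clear for $k=N$. Assume it for all indices above
$k$. The constants $c_{ab}$ cancel in the differences $\zeta^j-z^j$, and the
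$B_j$ have norm at most one. Therefore
\begin{equation}\label{eq:diff}
 \zeta^k-z^k=\Pi_{k,N}(\zeta^N-z^N)+O(\epsilon_\ell),\qquad
 \epsilon_\ell:=\sum_{j>\ell}e^{-c_0L_j/(2\nu)} .
\end{equation}
With~\eqref{eq:dom} this gives $\zeta^k\ge\frac34c_0z^k-O(1)$, which proves
the claim when $\ell$ is large.

Now take $k=\ell$. The vectors $\Pi_{\ell,N}z^N$ are bounded
by~\eqref{eq:dom}. Step~1 and the choice of $D$ then give
$\Pi_{\ell,N}(Du-z^N)\to0$. Also
$\Pi_{\ell,N}\one\le\Pi_{\ell,N}z^N/L_N\to0$. By~\eqref{eq:diff}, the distance
from $z^\ell$ to $\mathcal Z$ is $O(\epsilon_\ell)$.

On the unit $\ell^1$ ball about $z^{k+1}$, the branch $\varphi_{a_k}$ has
Lipschitz constant $1+O(e^{-L_{k+1}/\nu})$. Fix $\ell_0$ so that the product
of these constants over $k\ge\ell_0$ is at most $2$. Then the distance from
$z^{\ell_0}$ to $\mathcal Z$ is $O(\epsilon_\ell)$ for every large $\ell$, and
hence is zero. As $T^{\ell_0}$ is a local diffeomorphism at $p$, we obtain
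$p\in\overline{\mathcal Z}$.

\emph{Step 3: category.}
For each $j\ge1$, the set of $x_0$ with $\norm{e_k}^{1/k}>\rho-1/j$ for some
$k\ge j$ is open, and it is dense by Step~2. The set of $x_0$ with
$\norm{e_k}^{1/k}<1/j$ for some $k\ge j$ is open, and it is dense by
Lemma~\ref{lem:growth} and~\eqref{eq:gap}. The intersection of all these sets
is a dense $G_\delta$ set on which \eqref{eq:generic} holds.
\end{proof}

\subsection{Upper Bounds on the Dimension}

We use the following case of Wongkew's theorem~\cite{wongkew}. Let a nonzero
real polynomial have degree at most $J$, and let $J\epsilon\le1$. Then the
$\epsilon$-neighborhood of its zeros in a fixed ball has volume at most
$CJ\epsilon$, where $C$ depends only on the ball and the number of variables.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(2)]
Use the chart $w_i=p_i/p_d$, $i<d$, and fix a closed cube
$K\subset(0,\infty)^{d-1}$. On $K$, Lebesgue measure in $w$ is comparable to
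$\vol$. Fix $\varepsilon>0$, put $\varrho=(d-1)/\nu$, and let
\[
 G_N=\Bigl\{p\in K:\prod_i(T^Np)_i\ge\exp(-e^{2\varepsilon N})\Bigr\}.
\]
Since $|y|\le-\sum_i\log p_i\le d(|y|+\log d)$, Lemmas~\ref{lem:volume}
and~\ref{lem:resonance} show, for large $N$, that
\begin{equation}\label{eq:slow}
 \{p\in K:S_N\le e^{\varepsilon N}\}\subset G_N\cup I_N,\qquad
 \vol(G_N\cup I_N)\le Ce^{2d\varepsilon N}\varrho^N .
\end{equation}
By~\eqref{eq:gap}, a point of $K$ whose orbit is not doubly exponential lies
in $G_N\cup I_N$ for infinitely many $N$.

The set $G_N\cup I_N$ is a union of at most $dN+1$ sets, each defined in $K$
by one polynomial inequality of degree at most $d(2m+1)^N$. For $I_N$, square
the inequalities that define regularity and clear denominators. After empty
sets are discarded, \eqref{eq:slow} shows that none of the polynomials
vanishes identically.

Divide $K$ into equal cubes of side $\epsilon_N\asymp(\varrho/(2m+1))^N$. A
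cube that meets $G_N\cup I_N$ either is contained in it or meets the zero set
of one of these polynomials. By~\eqref{eq:slow} and Wongkew's theorem, the
total volume of such cubes is at most $Ce^{2d\varepsilon N}\varrho^N$. Since
$\varrho^N\asymp\epsilon_N^\gamma$, their number is at most
$Ce^{2d\varepsilon N}\epsilon_N^{\gamma-(d-1)}$. The points covered for
infinitely many $N$ therefore form a set of dimension at most
$d-1-\gamma+O(\varepsilon)$. Let $\varepsilon\to0$ and exhaust $\Delta$ by
cubes. The initial points with a zero spectral component have dimension at
most $n-1<n-\gamma$, so $\dimH\mathcal F\le n-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The lower bound follows from Lemma~\ref{lem:ray}. For the upper bound keep
the preceding notation, and normalize $g_0$ by $\norm{P_dg_0}=1$. For $h\ge0$
define
\[
 \Psi(h)_i=h_i|\lambda_i-\mu(h)|,\qquad
 \mu(h)=\frac{\sum_j\lambda_jh_j^{2m}}{\sum_jh_j^{2m}},\qquad \Psi(0)=0 .
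\]
We have $|\partial_j\mu|\le2m(\lambda_d-\lambda_1)/|h|_\infty$. So $\Psi$ is
Lipschitz in the maximum norm with constant
$Q=(1+2md)(\lambda_d-\lambda_1)$. If $h_i=\norm{P_ig_0}^{1/m}$, then
\[
 \Psi^N(h)_i=\norm{P_ig_{mN}}^{1/m}\,\mu_0\cdots\mu_{N-1}.
\]
A point of $K$ with root factor above $\theta$ thus has
$|\Psi^N(h)|_\infty\ge2(\theta\lambda_1)^N$ for infinitely many $N$. For such
$N$, all points of $K$ within $C^{-1}(\theta\lambda_1/Q)^N$ of it have
$|\Psi^N|_\infty\ge(\theta\lambda_1)^N$. They satisfy $S_N=O(N)$ and so belong
to $G_N\cup I_N$. Hence the point lies in a grid cube of side
$\asymp(\theta\lambda_1/Q)^N$ that is contained in $G_N\cup I_N$. Counting
these cubes by~\eqref{eq:slow} gives codimension at least
$\log(1/\varrho)/\log(Q/(\theta\lambda_1))$. This number is less than one, so
the points with a zero component again do not affect the bound.
\end{proof}

\subsection{A Fractal Family of Linear Orbits}

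In this subsection $d\ge3$ and $m\ge2$ are arbitrary. We construct orbits
that zigzag on one pair of eigenspaces, change to a second pair, and return,
with a free choice of timing in every round.

Take distinct indices $a,b,c$ such that neither $\lambda_b$ nor $\lambda_c$ is
the average of the other two eigenvalues in the triple. On the invariant face
where only these three weights are nonzero, put $s=\log(p_a/p_b)$ and
$t=\log(p_a/p_c)$. With
$\alpha=(\lambda_a-\lambda_c)/(\lambda_a-\lambda_b)$ and $\beta=1-\alpha$,
\begin{equation}\label{eq:three}
 (\lambda_a-\mu,\ \lambda_b-\mu,\ \lambda_c-\mu)
 =(\lambda_b-\lambda_a)\,(-p_b-\alpha p_c,\ p_a+\beta p_c,\ \alpha p_a-\beta p_b).
\end{equation}
So, with $F(s)=-2m\log|\alpha e^s-\beta|$, the map $T$ is
\begin{equation}\label{eq:st}
\begin{aligned}
 s^+&=-\nu s+2m\log|1+\alpha e^{s-t}|-2m\log|1+\beta e^{-t}|,\\
 t^+&=t+F(s)+2m\log|1+\alpha e^{s-t}| .
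\end{aligned}
\end{equation}
Our assumption says that $\alpha\ne\beta$ and $\beta\ne-1$. Put $\kappa=F(0)$.
If $\lambda_c$ lies between $\lambda_a$ and $\lambda_b$, then $\kappa>0$, and
$F$ has one singularity, at $s_*=\log(\beta/\alpha)\ne0$. Otherwise $\kappa<0$
and $F$ is smooth.

Fix $\eta>0$ such that $1+\beta^{-\nu}e^{-t}\ne0$ for $|t|\le3\eta$, for both
orders of $b$ and $c$. Given a slope bound $\Lambda$, a \emph{$(b,c)$-arc of
height $H$} is a $C^1$ graph $t=\chi(s)$, $|s|\le\eta$, with
$|\chi(0)-H|\le\sqrt H$ and $|\chi'|\le\Lambda$. Interchanging $b$ and $c$
interchanges $s$ and $t$.

\begin{lemma}[Exchange of zigzag pairs]\label{lem:exchange}
Fix a sufficiently large $\Lambda$. Let $H,H'\to\infty$ with $H'/H$ fixed and
$(H'/(\nu-1)-H)/\kappa>0$. If $\kappa>0$, assume that $H'/(2|s_*|)$ is an
integer power of $\nu$. Let $\chi$ be a $(b,c)$-arc of height $H$, and let $N$
be an integer with
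\begin{equation}\label{eq:time}
 |\chi(0)+N\kappa-H'/(\nu-1)|\le|\kappa| .
\end{equation}
Then $T^N$ maps a subarc diffeomorphically onto a graph $s=\tilde\chi(t)$,
$|t|\le2\eta$, with $\tilde\chi=H'+O(\log H)$ and $|\tilde\chi'|\le\Lambda/2$.
The orbits $(s_k,t_k)$ of this subarc satisfy $ds_0/dt_N=o(1)$ and
\begin{equation}\label{eq:orbit}
\begin{gathered}
 s_{N-j}=(-\nu)^{-j}(H'+O(\log H))+o(1)\quad(1\le j\le N),\\
 t_{N-1}=t_N+2m\log|\beta|+o(1),\qquad
 \min\{t_k,t_k-s_k\}\ge H/C\quad(k\le N-2).
\end{gathered}
\end{equation}
All estimates are uniform in $\chi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Note that $N\asymp H$. We construct the orbit backward from
$(s_N,t_N)=(Z,t)$, where $|Z-H'|\le\sqrt H$ and $|t|\le2\eta$. First consider
the model in which the last step and the earlier steps are, respectively,
\[
 (s,t)\mapsto(-\nu s-2m\log|1+\beta e^{-t}|,\ t-2m\log|\beta|),\qquad
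 (s,t)\mapsto(-\nu s,\ t+F(s)).
\]
With $\tilde Z=Z+2m\log|1+\beta^{-\nu}e^{-t}|=Z+O(1)$, its backward orbit is
\[
 s_{N-j}=(-\nu)^{-j}\tilde Z,\qquad
 t_{N-j}=t+2m\log|\beta|-\sum_{i=2}^jF\bigl((-\nu)^{-i}\tilde Z\bigr).
\]
Since $\nu\ge3$, the condition on $H'$ keeps these values of $s$ at a fixed
distance from $s_*$, when that singularity exists. There $F'$ and $F''$ are
bounded, and $F(s)=\kappa-2m\max\{s,0\}+O(\min\{1,|s|\})$. Hence
\begin{equation}\label{eq:height}
 t_{N-j}=2mZ\sum_{\substack{2\le i\le j\\ i\text{ even}}}\nu^{-i}
 -j\kappa+O(\log H),\qquad
 2m\sum_{\substack{i\ge2\\ i\text{ even}}}\nu^{-i}=\frac1{\nu-1}.
\end{equation}
For $2\le j\le\log H$ we get $t_{N-j}\ge2mZ/\nu^2-o(H)$, while
$s_{N-j}\le\tilde Z/\nu^2$. For larger $j$ we have $s_{N-j}=o(1)$, and
$t_{N-j}$ lies between $H'/(\nu-1)$ and $H$ up to $o(H)$. This proves the
last inequality in~\eqref{eq:orbit} for the model.

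We have $F'(s)\to-2m$ as $s\to\infty$, and $F'(s)\to0$ as $s\to-\infty$.
Dominated convergence gives
\begin{equation}\label{eq:deriv}
 \partial_Zt_0=\frac1{\nu-1}+o(1),\qquad |\partial_tt_0|\le C_1,\qquad
 |s_0|+|\nabla s_0|=o(1),
\end{equation}
where $C_1$ does not depend on $\Lambda$ or $H'/H$.

On neighborhoods of fixed size of the model points, \eqref{eq:st} differs from
the model step by $O(e^{-H/C})$ in $C^1$. For $k\le N-2$ this follows from the
inequality just proved, and for $k=N-1$ from $s_{N-1}=-\tilde Z/\nu$. The
inverse model steps have bounded first and second derivatives. Their Jacobian
matrices are triangular with diagonal $(-1/\nu,1)$, and all but one are lower
triangular, so their consecutive products are bounded. By the inverse function
theorem and induction, the true backward orbit exists and is
$O(N^2e^{-H/C})$-close to the model orbit in $C^1$, as a function of $(Z,t)$.
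So the estimates above hold for the true orbit.

It remains to solve $t_0(Z,t)-\chi(s_0(Z,t))=0$. By~\eqref{eq:time}
and~\eqref{eq:height}, the left side is $O(\log H)$ at $Z=H'$.
By~\eqref{eq:deriv}, its $Z$-derivative is $1/(\nu-1)+o(1)$. There is thus a
unique solution $Z=\tilde\chi(t)=H'+O(\log H)$, and
$|\tilde\chi'|\le(\nu-1)C_1+o(1)$. Any $\Lambda\ge2\nu C_1$ works.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(2)]
A \emph{round} consists of two applications of Lemma~\ref{lem:exchange}. It
leads from a $(b,c)$-arc of height $H$ to a $(c,b)$-arc of height $H'$, and
back to a $(b,c)$-arc of height $H$.

\emph{Step 1: choice of the triple.}
If $d=3$, take $(a,b,c)=(2,1,3)$ and $H'=H$. Then $\kappa<0$ in both
exchanges, and the lemma applies.

Let $d\ge4$. Reflecting the spectrum about its midpoint only relabels the
coordinates of $T$. So we may assume
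$\lambda_2-\lambda_1\le\lambda_d-\lambda_{d-1}$. Then
$\lambda_2<(\lambda_1+\lambda_d)/2$, and no $\lambda_i$ with $2<i<d$ is
farther from that midpoint than $\lambda_2$. Take $(a,b,c)=(d,2,1)$ and
$H'=\varepsilon H$, with $0<\varepsilon<1/\nu$. The first exchange has
$\kappa<0$ and the second has $\kappa>0$. Let $H\to\infty$ through the values
allowed for the second.

\emph{Step 2: decay of the other components.}
For $2<i<d$, a cycle multiplies $v_i=p_i/p_2$ by
$((\lambda_i-\mu)/(\lambda_2-\mu))^{2m}$. We bound the product of these
factors along a round in the face, using~\eqref{eq:orbit}.

The first exchange lasts at least $H/(2|\kappa|)$ cycles. In all but
$O(\log H)$ of them $\mu=(\lambda_2+\lambda_d)/2+o(1)$, so the factor is at
most a constant less than one. In all but $O(\log H)$ cycles of the second
exchange $\mu=(\lambda_1+\lambda_d)/2+o(1)$, so the factor is at most
$1+o(1)$. For the remaining cycles we use~\eqref{eq:three}. It gives
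$|\lambda_2-\mu|\ge e^{-|s_k|}/C$ in the first exchange, where
$\sum_{k<N}|s_k|\le\varepsilon H$, and $|\lambda_2-\mu|\ge1/C$ in the second.
The product is therefore at most
\[
 \exp\bigl(-H/C_2+2m\varepsilon H+o(H)\bigr),
\]
with $C_2$ independent of $\varepsilon$. Fix $\varepsilon$ small and then $H$
large, so that this is at most $1/4$. From now on constants may depend on $H$.

\emph{Step 3: leaving the face.}
Rounds have bounded length, and they stay in a compact subset of the open face
near which $T$ is smooth in the variables $(s,t,v)$. Near these orbits a round
therefore has the form
\[
 (s,t,v)\mapsto\bigl(\Phi(s,t,v),\,\Theta(s,t,v)v\bigr),
\]
where $\Phi$ and $\Theta$ have uniformly bounded $C^2$ norms, and $\Theta$ is
diagonal with entries in $[0,\frac12]$. Call $s\mapsto(s,\chi(s),v(s))$
\emph{admissible} if $\chi$ is a $(b,c)$-arc of height $H$, and
$0\le v_i\le\epsilon^2$ and $|v_i'|\le\epsilon$ for all $i$. For $d=3$ there is
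no variable $v$.

Apply to an admissible arc a round constructed for $\chi$. The $(s,t)$-part of
the image is $O(\epsilon)$-close in $C^1$ to the image obtained with $v=0$.
Lemma~\ref{lem:exchange} leaves a margin in the domain, the height, the slope,
and the expansion of $s$. So, for small fixed $\epsilon$, part of the image is
a graph over $[-\eta,\eta]$ whose $(s,t)$-part is a $(b,c)$-arc of height $H$.
On it $1\le|ds_{\rm new}/ds|\le C_3$, with $C_3\ge2$. The new $v_i$ are at most
$\epsilon^2/2$, and their derivatives are at most
$\epsilon/2+O(\epsilon^2)\le\epsilon$ in modulus. Thus the new arc is
admissible.

\emph{Step 4: counting.}
At least two consecutive integers $N$ and $N+1$ satisfy~\eqref{eq:time} in the
first exchange. So every admissible arc has two closed subarcs that a round
maps onto admissible arcs. At time $N$, the coordinate $s$ is about $H'$ on one
and about $-H'/\nu$ on the other. By uniform continuity their parameter
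intervals are at distance at least $1/C$.

Iterating, we obtain for each binary sequence a point of the initial arc that
follows it. Two points whose sequences first differ in round $j$ are at
distance at least $C^{-1}C_3^{-j}$. These points therefore form a set of
dimension at least $\delta_0=\log2/\log C_3>0$. Their gaps $L_\ell$ are
bounded, so their root factors are positive by~\eqref{eq:gap}.

All segments on which $t$ and $v$ are constant, with $|t-H|<\sqrt H$ and
$0<v_i<\epsilon^2$, are admissible. They form a $(d-2)$-parameter family. For
$X\subset\R\times\R^{d-2}$ with slices $X_\omega$, the slicing
inequality~\cite[Theorem~7.7]{mattila} states that
$\int^*\mathcal H^r(X_\omega)\,d\omega\le C\mathcal H^{r+d-2}(X)$. So the
exceptional weights have dimension at least $d-2+\delta_0$, and
$\dimH\mathcal E\ge n-1+\delta_0$.
\end{proof}

\begin{remark}
The two assertions about the largeness of $\mathcal E$ concern different
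orbits. A generic orbit alternates between fast and slow stretches,
by~\eqref{eq:generic}. Along the orbits just constructed, every cycle
multiplies the error by a factor bounded away from zero.
\end{remark}

\section{Sharp Order of the Superlinear Orbits}
\label{sec:order}

For $d=2$, every nonterminating superlinear orbit has order $2m-1$ per
cycle~\cite[Proposition~4.1]{liwang}. The following extension again excludes
no null set.

\begin{proposition}[Least upper order]\label{prop:order}
Let $2\le d<2m$, and let $\tau$ be the unique root in $(1,\infty)$ of
$\tau^d-1=2m(\tau-1)$. Every nonterminating $R$-superlinear orbit satisfies
\[
 \limsup_{\ell\to\infty}
 \frac{\log\norm{e_{m(\ell+1)}}}{\log\norm{e_{m\ell}}}\ge\tau .
\]
For every spectrum there are initial points for which this ratio converges
to $\tau$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Put $Y_i(\ell)=-\log\norm{P_ig_{m\ell}}^2+2m\ell\log(\lambda_d/\lambda_1)$,
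allowing the value $+\infty$, and $Y(\ell)=\min_iY_i(\ell)$. Each $Y_i$ is
nondecreasing. Also $Y(\ell)=-2\log\norm{e_{m\ell}}+O(\ell)$ and
$Y(\ell)/\ell\to\infty$. So it suffices to study $r_\ell=Y(\ell+1)/Y(\ell)$.
Choose a leader $a_\ell$ in each cycle. The bound
$|\lambda_{a_\ell}-\mu_\ell|\le Ce^{-L_\ell}$ and~\eqref{eq:gap} give
\[
 Y_{a_\ell}(\ell+1)\ge Y(\ell)+2m\bigl(Y(\ell+1)-Y(\ell)\bigr)-C .
\]
Suppose $r_\ell\le r$ for all $\ell\ge\ell_0$, where $1<r<\tau$ and
$Y(\ell_0)>2C$. By convexity there is a real number $d'>d$ such that
$x^{d'}\le1+2m(x-1)$ on $[1,r]$. Then
\[
 \frac{Y_{a_\ell}(\ell+1)}{Y_{a_\ell}(\ell)}\ge
 r_\ell^{d'}\Bigl(1-\frac C{Y(\ell)}\Bigr).
\]
Fix an index $i$, and multiply the left sides over the times in $[\ell_0,N)$
at which $a_\ell=i$, omitting the last such time. By monotonicity the product
is at most $Y(N)/Y(\ell_0)$. At most $d$ times are omitted in all, so
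\[
 d\log Y(N)\ge d'\log Y(N)-C\sum_{\ell_0\le\ell<N}\frac1{Y(\ell)}-O(1).
\]
The sum is $o(\log N)$, whereas $Y(N)\ge N$ for large $N$. This contradicts
$d'>d$.

For sharpness, let $a_\ell$ run cyclically through $1,\dots,d$. Let
$u^\ell\in\mathcal C_{a_\ell}$ have the entry $\tau^\ell(\tau^j-1)$ at the index
$a_{\ell+j}$, for $1\le j<d$. The identity $\tau^d-\tau=\nu(\tau-1)$ gives
$B_{a_\ell a_{\ell+1}}u^{\ell+1}=u^\ell$. Fix a large $D$, and put
$\zeta^N=Du^N$ and $\zeta^\ell=\varphi_{a_\ell}(\zeta^{\ell+1})$. The matrices
are nonnegative, so Lemma~\ref{lem:inverse}(1) and downward induction give,
entrywise,
\[
 |\zeta^\ell-Du^\ell|\le C\Bigl(\sum_{k\ge\ell}\tau^{-k}\Bigr)u^\ell=O(1),
\]
with constants independent of $D$ and $N$. In particular all gaps exceed
$Z_0$. A diagonal subsequence as $N\to\infty$ yields an orbit with
$L_\ell=D(\tau-1)\tau^\ell+O(1)$. By~\eqref{eq:gap}, it satisfies
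$-2\log\norm{e_{m\ell}}=D\tau^\ell+O(\ell)$.
\end{proof}

\begin{remark}
For $d=2$ the root is $\tau=2m-1$. For $d=3$ and $m=2$ it is
$\tau=(\sqrt{13}-1)/2\approx1.30$. In the latter case
Theorem~\ref{thm:main} gives $n-1<\dimH\mathcal E<n-1/5$ for every spectrum.
\end{remark}

\section{Conclusions}

Throughout the range $3\le d<2m$, superlinear convergence of CSD holds on a
set of full measure but of first category. The exceptional set has
noninteger Hausdorff dimension between $n-1$ and $n$, so the quadric cone of
the two-eigenvalue classification has no counterpart for larger spectra. The
order $2m-1$ of the two-eigenvalue case does extend, as the sharp bound $\tau$.
We have not determined the exact value of $\dimH\mathcal E$. For $d\ge2m$ we
have proved only that it exceeds $n-1$, and we do not know whether
$\mathcal E$ is residual in that range.

\end{document}
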